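# The deviation of totally quantized gossip from the average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In totally quantized gossip, two random neighbors exchange their rounded states and both adopt the mean. With a deterministic quantizer the agents reach exact consensus, but at a biased value. We determine the size of this bias for $N$ agents with states in $[0,K]$, measured in quantization steps. On the complete graph, for independent uniform initial states and $3\le K\le N^{1/48}$, the bias is with high probability
$$\min\Big\{\frac K2,\ \ln K+\log_{7/4}\ln K+\log_2\frac{\ln N}{\ln K}\Big\}+O(1).$$
On graphs of bounded degree with comparable edge probabilities, the worst-case expected bias is at least of order $\min\{K,t_{\rm mix}\}$, where $t_{\rm mix}$ is the mixing time. A fixed small relative accuracy then takes $\log_2t_{\rm mix}+O(\log\log N)$ bits per message. On $d$-dimensional tori, for uniform initial states and $K\le N^{2/d}$, the expected bias is $K^{4/(d+4)}$ up to powers of $\ln N$.

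## 1 Introduction

In the gossip algorithm [9], a network computes an average by repeatedly drawing two neighbors and replacing their states by the mean. Over digital links, the most direct implementation lets both agents adopt the mean of their *rounded* states. Carli, Fagnani, Frasca and Zampieri [10] call this the totally quantized rule. It is the only one of their three rules for which they obtain exact agreement in finite time.

With the deterministic quantizer, every tie is broken upward, so the agreed value is too large. Whether the rule is usable depends on the size of this error. The bound in [10] is the initial range plus $3/2$, which does not exclude that the algorithm returns the maximum. Simulations in the same paper show an error that grows with the number of agents and depends on the initial condition, but its law was left undetermined. This paper finds that law, and deduces how fine the quantizer must be on a given network.

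### Related works

The closest work besides [10] is by Nedić, Olshevsky, Ozdaglar and Tsitsiklis [15], who study averaging followed by rounding down on time-varying graphs. They bound the error by accumulating the rounding over the convergence time. They also give a time-varying example in which the number of levels must grow with $N$. Lemma 2.1 below is the gossip version of their upper bound. On the complete graph it gives $O(\ln(KN))$, whose dependence on $N$ turns out to be exponentially too large. We know of no earlier lower bounds for random gossip that are comparable to those proved here.

Other quantized algorithms avoid the bias. Some conserve the sum and give up exact agreement [13, 8]. Others make the sum a martingale [4, 7]. Their analyses rest on these properties, which the present rule lacks.

We borrow several tools from the unquantized averaging process [3]. On the complete graph, its moment exponents and cubic tail are known from the theory of inelastic gases [6, 5]. The representation by random trees goes back to Wild and McKean [14], and the coupling with a finite system is that of Graham and Méléard [12]. On sparse graphs we use a Nash inequality, as in [16]. Related estimates for random initial states appear in [11].

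### Statement of contributions

Section 3 treats the complete graph for $3\le K\le N^{1/48}$. We find the deviation from uniform initial states up to an additive constant, and prove the corresponding upper bound for every initial condition. We also show that, for fixed $K$ and large $N$, the algorithm returns the *maximum* with high probability whenever a fixed fraction of the agents holds it.

The three terms of the law come from three stages. For $4\ln K$ rounds the states cover many levels, and the mean rises by about $1/4$ per round. Afterwards the population climbs one level at a time, each step being started by the few agents that are still above the rest. After $s$ further rounds their fraction is about $e^{-3s/4}$ at first, and about $e^{-s}$ later. Each step therefore multiplies the elapsed time first by $7/4$ and then by $2$. The climb stops after order $\ln N$ rounds, when no such agent is left.

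Section 4 treats all graphs of bounded degree with comparable edge probabilities. The main step is to show that the expected time an agent spends above the final consensus value is $O(K)$ rounds, whatever the size of the network. It follows that the number of quantization levels must be at least of the order of the mixing time. This is sharp on expanders and on graphs with $t_{\rm mix}\ge\ln^5N$, and is always sharp up to a factor $\ln N$.

Section 5 shows that on rings and lattices even random initial states produce a deviation that is a power of $K$.

## 2 Problem statement

Let $\mathcal G$ be a connected graph on $N\ge2$ agents. At each step the edge $(i,j)$ is selected with probability $W_{ij}>0$, and
$$x_i,\ x_j\ \leftarrow\ \tfrac12q(x_i)+\tfrac12q(x_j),\qquad q(x)=\lfloor x+\tfrac12\rfloor .$$
We take $x(0)\in[0,K]^N$, with $K$ a positive integer. The messages $u_i=q(x_i)\in\{0,\dots,K\}$ follow the closed dynamics
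$$u_i,\ u_j\ \leftarrow\ g(u_i,u_j),\qquad g(h,k)=\Big\lceil\frac{h+k}2\Big\rceil. \tag{1}$$
By [10, Corollary 4.2], almost surely all states eventually equal one integer $\alpha$. Let $\bar u$ be the average of $u(0)$, which is within $1/2$ of the average of $x(0)$. We study the *deviation* and its worst-case mean,
$$z=\alpha-\bar u,\qquad D(K)=\max_{u(0)\in\{0,\dots,K\}^N}\mathbb E z .$$
Replacing $u$ by $K-u$ turns (1) into the truncated mean, so all results apply to that rule with the sign reversed.

The law of $\alpha$ is unchanged if the edges are selected by independent Poisson clocks with rates $r_{ij}=NW_{ij}/2$. We use this continuous time. Its unit, a *round*, contains one update per agent on average. The *drift* of a function of the state is its expected instantaneous rate of change.

Let $y(t)$ be the unquantized gossip trajectory with the same edge selections and $y(0)=u(0)$. Put
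$$L=\sum_{(i,j)}r_{ij}(e_i-e_j)(e_i-e_j)^*,\qquad p_t=e^{-tL/2},$$
so that $\mathbb Ey(t)=p_ty(0)$. Let $t_{\rm rel}=2/\lambda_2(L)$. Let $t_{\rm mix}$ be the first time at which all rows of $p_t$ are within total variation distance $1/4$ of the uniform law. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}y=\max y-\min y$.

Under (1) the sum cannot decrease and the maximum cannot increase. Thus
$$y(t)\le u(t),\qquad \bar u\le\frac1N\sum_iu_i(t)\le\alpha\le\max_iu_i(t). \tag{2}$$
The drift of $\|y-\bar u\mathbf 1\|^2$ is $-\frac12y^*Ly$, which gives the usual estimate
$$\mathbb E\operatorname{osc}y(t)\le2\sqrt N\,e^{-t/(2t_{\rm rel})}\operatorname{osc}y(0). \tag{3}$$

**Lemma 2.1.** *If $\sum_jr_{ij}\le R$ for all $i$, then for every $t\ge0$,*
$$\mathbb Ez\le\mathbb E\operatorname{osc}y(t)+Rt+\ln N .$$

*Proof.* Let $w=u-y$. An update replaces $w_i$ and $w_j$ by at most $(w_i+w_j+1)/2$, so it multiplies $e^{w_i}+e^{w_j}$ by at most $e^{1/2}<2$. Hence $\mathbb E\sum_ie^{w_i(t)}\le Ne^{Rt}$. Jensen's inequality gives $\mathbb E\max_iw_i(t)\le Rt+\ln N$, and (2) concludes. ∎

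The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3. They depend only on the degree bound in Section 4, and only on the dimension in Section 5.

## 3 Complete graphs

In this section all pairs are equally likely. Define
$$F(N,K)=\ln K+\log_{7/4}\ln K+\log_2\frac{\ln N}{\ln K}.$$

**Theorem 3.1.** *Let $3\le K\le N^{1/48}$. Each of the following holds with probability at least $1-CN^{-c}$.*

*(a) For any given initial condition in $[0,K]^N$, $z\le F(N,K)+C$.*

*(b) If the $x_i(0)$ are independent and uniform on $[0,K]$, then*
$$\big|z-\min\{K/2,\,F(N,K)\}\big|\le C .$$

*(c) If a fraction at least $\rho$ of the agents has $u_i(0)=K$, and $K\le\log_2\big(\ln N/\ln(e/\rho)\big)-C$, then $\alpha=K$.*

For the proof we rescale time slightly, so that each pair has rate $1/N$. We write
$$\kappa=\ln K,\qquad T=4\kappa,\qquad S=\tfrac18\ln N,\qquad\Lambda(p)=2^{1-p}-1 .$$

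### 3.1 Reduction to a random tree

Fix a law $\mu$ on $\{0,\dots,K\}$. Grow a binary tree for time $t$, with each leaf splitting at rate one. Give the leaves independent marks with law $\mu$, and give each internal node the value $g$ of its two children. Let $X_t$ be the value at the root. Conditioning on the first split gives, for every function $f$,
$$\frac d{dt}\mathbb Ef(X_t)=\mathbb Ef\big(g(X_t,X_t')\big)-\mathbb Ef(X_t), \tag{4}$$
where the prime denotes an independent copy.

**Lemma 3.2.** *Suppose that $u(0)$ is deterministic with empirical law $\mu$, or has independent entries with law $\mu$. If $0\le f\le K^2$ and $t\le T+S$, then*
$$\mathbb E\Big|\frac1N\sum_if(u_i(t))-\mathbb Ef(X_t)\Big|\le CN^{-1/4}.$$

*Proof.* Choose two agents $I,J$ independently and uniformly. Trace backward from time $t$ the agents on which their states depend. When $m$ agents are being traced, each meets any given outside agent at rate $1/N$. Meetings among the traced agents have total rate $m(m-1)/(2N)$.

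Compare this with two independent trees whose roots carry independent uniform labels in $\{1,\dots,N\}$. At each split, one child inherits the label and the other draws a new uniform label. Outside labels appear at the same rates as above, and repeated labels appear at the larger rate $m^2/N$. The two constructions can therefore be coupled to agree until the first repetition.

The number of leaves of each tree is geometric with mean $e^t$, so a repetition has probability at most $Ce^{2t}/N$. This bounds the total variation distance between $(u_I(t),u_J(t))$ and $(X_t,X_t')$. The mean square of the difference in the statement is then at most $CK^4e^{2t}/N$. Finally, $K^4e^{2t}/N\le K^{12}N^{-3/4}\le N^{-1/2}$. ∎

Without rounding, a leaf $v$ of depth $d_v$ would enter the root with weight $2^{-d_v}$. These weights sum to one. Their Euclidean norm is
$$V_t=\Big(\sum_v4^{-d_v}\Big)^{1/2}.$$

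**Lemma 3.3.**

*(i) $\mathbb EV_t^2=e^{-t/2}$, and $\mathbb EV_t^p\le\frac C{3-p}e^{-pt/4}$ for $\frac52\le p<3$.*

*(ii) $\mathbb P\big(V_t<c\,2^{-k}e^{-t/4}\big)\le(1-c)^{k+1}$ for all integers $k\ge0$.*

*(iii) For $t\ge4$,*
$$\mathbb P\Big(V_t\ge e^{-\frac{\ln2}4t-C\sqrt t\ln t}\Big)\ge e^{-\frac34(1-\ln2)t-C\sqrt t\ln t}.$$

*Proof.* Let $v_p=\mathbb EV_t^p$. The first split gives $\dot v_p=2^{-p}\,\mathbb E(V_t^2+V_t'^2)^{p/2}-v_p$. In particular $v_2=e^{-t/2}$. For $2\le p\le4$ and $a,b\ge0$,
$$a^{p/2}+b^{p/2}\le(a+b)^{p/2}\le a^{p/2}+b^{p/2}+2(ab)^{p/4}.$$
Together with Jensen's inequality, this yields
$$\Lambda(p)v_p\le\dot v_p\le\Lambda(p)v_p+e^{-pt/4}.$$
The function $\Lambda(p)+p/4$ is strictly convex and vanishes at $2$ and $3$. It is at most $-c(3-p)$ on $[\frac52,3]$, which proves (i). It is nonnegative on $[3,4]$, which gives
$$e^{\Lambda(p)t}\le v_p\le(1+t)e^{\Lambda(p)t},\qquad3\le p\le4. \tag{5}$$

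For $k=0$, (ii) follows from (i) with $p=5/2$ and the Paley–Zygmund inequality. For general $k$, let $\zeta$ be the time of the $k$-th split. At that time there are $k+1$ leaves, each of depth at most $k$. Since $V$ is nonincreasing, $V_t\ge V_{\zeta+t}$. The latter is at least $2^{-k}$ times the maximum of $k+1$ independent copies of $V_t$. This proves (ii).

For (iii), put $\delta=t^{-1/2}$, $p=3+\delta$, $p'=3+2\delta$, and
$$\eta=\exp\big(\Lambda'(3)t-\sqrt t\,\ln(2+2t)\big).$$
By (5) and the convexity of $\Lambda$,
$$\mathbb E[V_t^p;\,V_t\le\eta]\le\eta^\delta v_3\le\tfrac12e^{\Lambda(p)t}.$$
Hölder's inequality then gives $\frac12e^{\Lambda(p)t}\le v_{p'}^{p/p'}\,\mathbb P(V_t>\eta)^{\delta/p'}$. Using (5) again,
$$\ln\mathbb P(V_t>\eta)\ge\frac{p'\Lambda(p)-p\Lambda(p')}\delta\,t-C\sqrt t\ln t .$$
The fraction equals $\Lambda(3)-3\Lambda'(3)+O(\delta)$. Since $\Lambda(3)=-\frac34$ and $\Lambda'(3)=-\frac{\ln2}4$, (iii) follows. ∎

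### 3.2 The initial stage

Let $m(t)=\mathbb EX_t$. Let $\xi_v$ be the marks of the leaves, and put $Y_t=\sum_v2^{-d_v}(\xi_v-m(0))$. The accumulated rounding is $R_t=X_t-m(0)-Y_t$. With $Z_t=R_t-\mathbb ER_t$, we have
$$X_t=m(t)+Y_t+Z_t .$$
Denote by $\mu_K=(\frac12,1,\dots,1,\frac12)/K$ the law of $q(x)$ for $x$ uniform on $[0,K]$. It is symmetric about $K/2$, and its variance is at least $K^2/12$.

**Lemma 3.4.** *For every $\mu$ we have $0\le\dot m\le\frac14$, $\mathbb EZ_t^4\le C$, and*
$$\mathbb E|X_t-m(t)|^p\le\frac C{3-p}\qquad\text{for }t\ge T,\ \tfrac52\le p<3. \tag{6}$$
*If $\mu=\mu_K$, then $m(T)\ge K/2+\kappa-C$.*

*Proof.* The map $g$ adds $\frac12$ to the mean of its arguments exactly when their sum is odd. So (4) gives
$$\dot m=\tfrac14(1-\chi^2),\qquad\chi(t)=\mathbb E(-1)^{X_t}. \tag{7}$$

At an internal node, $R$ is the mean of its values at the two children, plus $0$ or $\frac12$. Let $\beta=(\mathbb EZ_t^4)^{1/4}$. Since $Z_t$ is centered, $\mathbb E((Z_t+Z_t')/2)^4\le\beta^4/2$. The first split therefore gives
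$$\frac d{dt}\beta^4\le\big(2^{-1/4}\beta+\tfrac12\big)^4-\beta^4+\beta^3,$$
where the last term comes from the moving center. The right side is negative for large $\beta$, so $\beta\le C$. Given the tree, $Y_t$ has fourth moment at most $3K^4V_t^4$. Now (6) follows from Lemma 3.3(i), because $Ke^{-T/4}=1$.

Let $\mu=\mu_K$ and condition on the tree. We claim that the law of $X_t$ is log-concave. This is true of $\mu_K$, and the property is preserved by convolution. It is also preserved by passing from $(a_k)$ to $(a_{2k-1}+a_{2k})$, which is a convolution with $(1,1)$ followed by restriction to even indices. The claim follows by induction on the tree.

Let $M$ be the largest atom of this conditional law. By unimodality, the alternating sum of its atoms is at most $M$ in modulus. The atoms fall below $M/2$ within $3/M$ steps of the mode. By log-concavity they keep halving at least that fast, so the standard deviation is at most $C/M$.

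On the other hand, the conditional standard deviation of $R_t$ is at most $1$. This follows by induction on the tree, as $1/\sqrt2+1/4<1$. The conditional standard deviation of $X_t$ is thus at least $KV_t/4-1$. Consequently
$$|\chi(t)|\le\mathbb E\min\{1,\,C/(KV_t)\}.$$
Lemma 3.3(ii) with $k=\lfloor(T-t)/4\rfloor$ gives $|\chi(t)|\le Ce^{-c(T-t)}$ for $t\le T$. Integrating (7) completes the proof. ∎

### 3.3 The upper bound

For an integer $k$ and $p\ge1$, define
$$A_k(t)=\mathbb P(X_t\ge k),\qquad\Phi_{k,p}(t)=\mathbb E(X_t-k)_+^p .$$
These quantities satisfy
$$A_{k+1}\le\Phi_{k,p},\qquad\dot A_k\le A_k,\qquad\dot\Phi_{k,p}\le\big(\Lambda(p)+2A_k\big)\Phi_{k,p}. \tag{8}$$
The first inequality holds because $X_t$ is an integer. The second follows from (4) and $g(a,b)\le\max\{a,b\}$. For the third, let $f(a)=(a-k)_+^p$. If $b<k$, then $g(a,b)-k\le(a-k)/2$. Hence, for all integers $a,b$,
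$$f(g(a,b))\le2^{-p}\big(f(a)+f(b)\big)+f(a)\mathbf 1_{b\ge k}+f(b)\mathbf 1_{a\ge k},$$
and (4) applies.

**Proposition 3.5.** *For every $\mu$ there is an integer $k$ with $0\le k\le m(0)+F(N,K)+C$ and $\Phi_{k,2}(T+S)\le CN^{-1/16}$.*

*Proof.* Define the nondecreasing sequence
$$\sigma_k=\sup\Big\{s:\int_0^sA_k(T+r)\,dr\le1\Big\}\in[1,\infty].$$
For $s\le\sigma_k$, (8) gives
$$A_{k+1}(T+s)\le\Phi_{k,p}(T+s)\le e^{2+\Lambda(p)s}\,\Phi_{k,p}(T). \tag{9}$$

Let $k\ge m(T)$. We apply (9) twice. First take $p=3-1/(2+s)$, and use (6) and $\Lambda(p)\le-p/4$. Then, for $s\ge\kappa$, take $p=\sqrt{s/\kappa}$, and use $\Phi_{k,p}\le K^p$ and $2^{1-p}\le2/p$. For $s\le\sigma_k$ we obtain
$$A_{k+1}(T+s)\le b(s):=\min\Big\{C(2+s)e^{-3s/4},\ e^{2-s+3\sqrt{\kappa s}}\Big\}.$$
The second bound holds trivially when $s<\kappa$.

Fix a large absolute constant $s_0$ with $\int_{s_0}^\infty b\le\frac13$. By (6), $\dot m\le\frac14$ and Chebyshev's inequality, some integer $k_0\in[m(T),m(T)+C]$ satisfies $\int_0^{s_0}A_{k_0}(T+s)\,ds\le\frac13$.

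Let $k\ge k_0$ and suppose that $\sigma_k<\infty$. Then $\sigma_k\ge s_0$, and the integral of $A_{k+1}(T+\cdot)$ over $[0,\sigma_k]$ is at most $\frac23$. By (8), its integral over the next $h$ time units is at most $b(\sigma_k)e^h$. Thus $\sigma_{k+1}\ge\sigma_k-\ln(3b(\sigma_k))$, which gives
$$\sigma_{k+1}\ge\max\Big\{\tfrac74\sigma_k-C\ln\sigma_k,\ \ 2\sigma_k-C\sqrt{\kappa\sigma_k}\Big\}.$$

Since $s_0$ is large, the sequence grows geometrically from $k_0$ on. The relative corrections $\ln\sigma_k/\sigma_k$ are therefore summable, and $\sigma_{k_0+j}\ge c(7/4)^j$. After $\log_{7/4}\kappa+C$ steps, $\sigma_k$ exceeds a large constant multiple of $\kappa$. From then on the corrections $\sqrt{\kappa/\sigma_k}$ are also small and summable, so $j$ further steps give $\sigma_k\ge c\,2^j\kappa$.

Hence $\sigma_k\ge S$ for some $k$ with
$$m(T)\le k\le m(T)+\log_{7/4}\kappa+\log_2(S/\kappa)+C .$$
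As $m(T)\le m(0)+\kappa$, this is the required bound on $k$. Finally, (9) with $p=2$ gives $\Phi_{k,2}(T+S)\le Ce^{-S/2}=CN^{-1/16}$. ∎

*Proof of Theorem 3.1(a).* Let $\mu$ be the empirical law of $u(0)$, so that $m(0)=\bar u$. Take $k$ from Proposition 3.5. Denote by $\hat A_k$ and $\hat\Phi_k$ the analogues of $A_k$ and $\Phi_{k,2}$ for the empirical law of $u(t)$. By Lemma 3.2 and Markov's inequality, $\hat\Phi_k(T+S)\le N^{-1/32}$ with probability at least $1-CN^{-1/32}$.

We finish in the finite system. The drift of an empirical average is exactly the right side of (4), evaluated at the empirical law. So the inequalities (8) hold for the drifts of $\hat A_k$ and $\hat\Phi_k$.

Suppose that $\hat\Phi_k\le\delta$ at some time, and run the algorithm for a further time $h=\frac12\ln(1/\delta)$. The process $e^{-t}\hat A_{k+1}$ is a supermartingale that starts at most at $\delta$. Hence $\hat A_{k+1}$ stays below $\frac1{16}$, except with probability $16\sqrt\delta$. While it does, $\hat\Phi_{k+1}$ has drift at most $-\frac38\hat\Phi_{k+1}$. Since $e^{-3h/8}=\delta^{3/16}$, optional stopping and Markov's inequality show that at the end
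$$\hat\Phi_{k+1}\le\delta^{9/8},$$
except with probability $16\sqrt\delta+\delta^{1/16}$.

Start from $\delta=N^{-1/32}$ and repeat this step $30$ times. As $(9/8)^{30}>32$, we reach $\hat\Phi_{k+30}<1/N$. At that time no agent is above $k+30$, and (2) gives $\alpha\le k+30$. ∎

### 3.4 The lower bound

Put $\Psi_k(t)=\mathbb E(k-X_t)_+^2$. We say that level $k$ is *settled* at time $t$ if $\Psi_k(t)\le\frac12$.

**Lemma 3.6.** *A settled level remains settled. If $k$ is settled at time $t$ and $A_{k+1}(t)\ge a>0$, then $k+1$ is settled at time $t+\ln(1/a)+C$.*

*Proof.* We have $(k-g(h,h'))_+\le\frac12\big((k-h)_++(k-h')_+\big)$ and $\mathbb E(k-X_t)_+\le\Psi_k$. So (4) gives $\dot\Psi_k\le-\frac12\Psi_k+\frac12\Psi_k^2$. It follows that $\Psi_k(t+s)\le\frac12e^{-s/4}$.

The value $g(h,h')$ is at least $k+1$ if both arguments are at least $k$ and one of them is larger. Writing $A=A_{k+1}$ and using $1-A_k\le\Psi_k$, we get
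$$\dot A\ge A^2+2A(A_k-A)-A\ge A(1-A-2\Psi_k).$$
The function $w(s)=1/A(t+s)-1$ therefore satisfies $\dot w\le-(1-e^{-s/4})w+e^{-s/4}$. Hence
$$1-A(t+s)\le w(s)\le e^4\big(e^{-s}/a+2e^{-s/4}\big).$$
It remains to note that $\Psi_{k+1}\le1-A_{k+1}+3\Psi_k$, because $(h+1)^2\le1+3h^2$ for integers $h\ge0$. ∎

The next lemma shows that the exponent $3/4$ in the upper bound is attained.

**Lemma 3.7.** *Let $\mu=\mu_K$. There is an absolute constant $s_*\ge2$ such that, for $s_*\le s\le\kappa$,*
$$\mathbb P\big(X_{T+s}\ge m(T)+s\big)\ge\exp\big(-\tfrac34s-Cs^{2/3}\big).$$

*Proof.* Set
$$\tau=\frac{s+s^{2/3}}{1-\ln2},\qquad r=\tau-s=\tau\ln2+s^{2/3}.$$
For large $s$ we have $r\le3s\le T$. Condition on the tree up to time $\tau$. Its leaves $v$ are the roots of independent trees of age $T-r$, whose variables we mark by a superscript $v$. Omitting the rounding in the top part of the tree gives
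$$X_{T+s}\ge\sum_v2^{-d_v}X^v=m(T-r)+Y_{T+s}+\sum_v2^{-d_v}Z^v. \tag{10}$$

By Lemma 3.3(ii), each $v$ satisfies $KV^v\ge ce^{r/4}$ with probability at least $c$. The share of the total weight $\sum_v4^{-d_v}$ carried by such $v$ lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. Since $V_{T+s}^2=\sum_v4^{-d_v}(V^v)^2$, on that event $KV_{T+s}\ge cV_\tau e^{r/4}$.

Given the whole tree, $Y_{T+s}$ is symmetric. Its second moment is at least $K^2V_{T+s}^2/12$ and its fourth moment is at most $3K^4V_{T+s}^4$. By the Paley–Zygmund inequality, it exceeds $cKV_{T+s}$ with probability at least $c$. Thus, given the top part of the tree,
$$Y_{T+s}\ge cV_\tau e^{r/4}$$
with probability at least some constant $c_1>0$. The last sum in (10) has bounded conditional second moment, so it is at least $-C$ except with probability $c_1/2$.

On the event of Lemma 3.3(iii) at time $\tau$, we have
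$$V_\tau e^{r/4}\ge\exp\big(\tfrac14s^{2/3}-C\sqrt s\ln s\big).$$
This exceeds any fixed multiple of $s$ once $s$ is large. Since $m(T-r)\ge m(T)-s$, (10) then gives $X_{T+s}\ge m(T)+s$ with conditional probability at least $c_1/2$. The event itself has probability at least $\exp(-\frac34s-Cs^{2/3})$. ∎

*Proof of Theorem 3.1(b) and (c).* We first go back from the tree to the network. Suppose that a level $k\le K$ is settled by time $T+S$. By Lemma 3.2, with probability at least $1-CN^{-1/4}$ the empirical mean of $(k-u_i)_+^2$ at time $T+S$ is less than $1$. The average of $u$ then exceeds $k-1$, and (2) gives $\alpha\ge k$.

For (b), let $\mu=\mu_K$. By (6), some integer $k_1\in[m(T)-C,m(T)]$ is settled at time $T$. Define $s_0=s_*$ and
$$s_{j+1}=\begin{cases}\frac74s_j+Cs_j^{2/3}&\text{if }s_j\le\kappa,\\[2pt]2s_j+C\kappa&\text{if }s_j>\kappa.\end{cases}$$
We claim that $\min\{k_1+j,K\}$ is settled at time $T+s_j$. This follows by induction from Lemma 3.6. In the first case Lemma 3.7 supplies the value of $a$, because $s_j\ge j+1$. In the second case we use the event that the root never splits and has mark $K$. At time $T+s_j$ it has probability $\frac12e^{-s_j-5\kappa}$.

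In the first case the relative corrections are summable, so $s_j\le C(7/4)^j$. This case lasts for at least $\log_{7/4}\kappa-C$ steps and ends at a value at most $C\kappa$. After $i$ more steps, $s_j\le C2^i\kappa$. By Lemma 3.4, a level at least
$$\min\{K,\ K/2+F(N,K)-C\}$$
is therefore settled by time $T+S$. Also $|\bar u-K/2|\le1$, except with probability $K^2/N$. This proves the lower bound in (b). The upper bound follows from (a), by conditioning on $u(0)$, and from $\alpha\le K$.

For (c), let $\mu$ be the empirical law of $u(0)$. Level $0$ is settled at time $t_0=0$, and $A_K(t)\ge\rho e^{-t}$. By Lemma 3.6, each level $k\le K$ is settled at time $t_k$, where $t_{k+1}=2t_k+\ln(1/\rho)+C$. The assumption gives $t_K\le C2^K\ln(e/\rho)\le S$. Hence $\alpha=K$ with the stated probability. ∎

## 4 Graphs of bounded degree

Throughout this section we make the following assumption.

**Assumption 1.** Every agent has at most $\Delta$ neighbors, and $1/\Delta\le r_{ij}\le\Delta$ on every edge.

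Uniform edge selection on any connected graph of maximum degree $\Delta$ satisfies it.

**Theorem 4.1.** *Let Assumption 1 hold, and let $t_*=\min\{t_{\rm rel}\ln N,\ t_{\rm mix}+\ln^5N\}$. For every $K\ge1$,*
$$c\min\{K,t_{\rm mix}\}\le D(K)\le C\,t_*\ln(2+K/t_*).$$

### 4.1 The lower bound

An agent that stays high pulls its surroundings up at a constant speed, and this gain is never lost. The next lemma makes this precise.

**Lemma 4.2.** *For every initial condition and every agent $o$,*
$$\mathbb E\int_0^\infty\mathbf 1\{u_o(t)>\alpha\}\,dt\le C_0\big(\mathbb E\alpha-\min_iu_i(0)+1\big),\qquad C_0=8\Delta\ln(4\Delta).$$

*Proof.* Let $B=4\Delta$, and let $d_i$ be the graph distance from $o$ to $i$. Define
$$\omega_i=B^{-2u_i-d_i},\qquad Q=\sum_i\omega_i .$$
We verify three facts.

(i) *An update on an edge with $u_i<u_j$ decreases $Q$ by at least $\omega_i/2$.* Both new values are at least $u_i+1$, and $d_j\ge d_i-1$. The two new weights therefore sum to at most $(1+B)B^{-2}\omega_i\le\omega_i/2$. Updates between equal values change nothing, so $Q$ is nonincreasing.

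(ii) *If $\omega_o\le Q/4$, the drift of $\ln Q$ is at most $-1/(4\Delta)$.* Suppose that $i\ne o$ has no strictly higher neighbor. Then a neighbor of $i$ closer to $o$ has weight at least $B\omega_i$. Each agent plays this role for at most $\Delta$ others, so such agents $i$ have total weight at most $\Delta Q/B=Q/4$. The agents with a strictly higher neighbor therefore carry weight at least $Q/2$. By (i), $Q$ has drift at most $-Q/(4\Delta)$. The claim follows from the concavity of the logarithm.

(iii) *If $u_o(t)>\alpha$, then $\omega_o(t)\le Q(t)/4$.* Indeed $Q(t)\ge Q(\infty)\ge B^{-2\alpha}$, while $\omega_o(t)\le B^{-2\alpha-2}$.

The condition in (ii) depends only on the present state. By (i)–(iii), the expected time in the statement is therefore at most $4\Delta\,\mathbb E[\ln Q(0)-\ln Q(\infty)]$. At most $\Delta^r$ agents lie at distance $r$ from $o$, so $Q(0)\le\frac43B^{-2\min u(0)}$. Together with $Q(\infty)\ge B^{-2\alpha}$, this proves the lemma. ∎

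*Proof of the lower bound in Theorem 4.1.* Let $\Pi=\mathbf 1\mathbf 1^*/N$ and $\bar p_t=\frac1t\int_0^tp_s\,ds$. Write $\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix. Let $\tau$ be the first time at which $\|\bar p_\tau-\Pi\|_\infty=\frac12$.

We first show that $\tau\ge c\,t_{\rm mix}$. Put $\Gamma=\int_0^\infty(p_s-\Pi)\,ds$. A theorem of Aldous ([1]; [2, Theorem 4.6]) states that every irreducible reversible chain in continuous time satisfies
$$t_{\rm mix}\le C\max_{i,k}\sum_j|\Gamma_{ij}-\Gamma_{kj}|,$$
with a universal constant. The identity
$$\Gamma=(\bar p_\tau-\Pi)\Gamma+\int_0^\tau(1-s/\tau)(p_s-\Pi)\,ds$$
gives $\|\Gamma\|_\infty\le\frac12\|\Gamma\|_\infty+\tau$. Hence $\|\Gamma\|_\infty\le2\tau$, and the claim follows.

By the definition of $\tau$, there are an agent $o$ and a set $U$ with $\bar p_\tau(o,U)-|U|/N=\frac14$. Start from $u(0)=k\mathbf 1_U$, where $1\le k\le K$. By (2),
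$$y_o(t)\le\alpha+k\,\mathbf 1\{u_o(t)>\alpha\}.$$
Average over $[0,\tau]$, take expectations and apply Lemma 4.2. This gives
$$\mathbb Ez\ge\frac k4-\frac{2C_0k^2}\tau .$$
If $\tau\ge16C_0$, the choice $k=\min\{K,\lfloor\tau/(16C_0)\rfloor\}$ yields $\mathbb Ez\ge k/8$, as required. Otherwise $t_{\rm mix}\le C$. In that case start with one agent at $1$ and the others at $0$. Then $\alpha=1$ and $z\ge\frac12$. ∎

### 4.2 The upper bound

By Lemma 2.1, it suffices to control the unquantized algorithm. Write $y(t)=H_ty(0)$, where $H_t$ is a random doubly stochastic matrix. We use the Nash inequality
$$f^*Lf\ge c\|f\|^{2+4/d}\qquad\text{whenever }\mathbf 1^*f=0,\ \|f\|_1\le2. \tag{11}$$

Under Assumption 1, (11) always holds with $d=1$. To see this, suppose without loss of generality that $f_i=M=\max_j|f_j|>0$. Then $M\ge\|f\|^2/2$, and at most $4/M$ agents have $f\ge M/2$. Along a simple path from $i$ to an agent with $f\le0$, the function therefore drops by $M/2$ within $4/M$ edges. The Cauchy–Schwarz inequality gives $f^*Lf\ge M^3/(16\Delta)$.

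**Lemma 4.3.** *Assume (11) and let $t>0$. With probability at least $1-N^{-9}$, every row $\theta$ of $H_t$ satisfies*
$$\|\theta-\mathbf 1/N\|^2\le C(\ln N/t)^{d/2}.$$

*Proof.* Reversing the clocks shows that row $i$ has the law of $y(t)$ started from $e_i$. For this trajectory, $\varphi=\|y-\mathbf 1/N\|^2$ is nonincreasing and has drift at most $-c\varphi^{1+2/d}$. The expected time it spends in an interval $(\eta/2,\eta]$ is therefore at most $C\eta^{-2/d}$. Summing over dyadic intervals, the expected time to reach $\varphi\le\delta$ is at most $C\delta^{-2/d}$, from any probability vector. Apply Markov's inequality on $\lceil10\log_2N\rceil$ successive time intervals. The time then exceeds $C\delta^{-2/d}\ln N$ with probability at most $N^{-10}$. A union bound over the rows concludes. ∎

*Proof of the upper bound in Theorem 4.1.* We claim that, for every real initial vector,
$$\mathbb E\operatorname{osc}y(Ct_*)\le\tfrac12\operatorname{osc}y(0). \tag{12}$$
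Iterating (12) $\lceil\log_2(2+K/t_*)\rceil$ times and applying Lemma 2.1 gives the result, since $\ln N\le Ct_*$.

By (3), time $Ct_{\rm rel}\ln N$ suffices for (12). This also covers bounded $N$. It remains to show that time $C(t_{\rm mix}+\ln^5N)$ suffices for large $N$. Normalize $\operatorname{osc}y(0)=1$ and put $t=3t_{\rm mix}$. All entries of $p_ty(0)$ are then within $\frac18$ of the average.

Fix a probability vector $\theta$, and let $h(s)=p_{t-s}\theta$. The process $M_s=h(s)^*y(s)/\|\theta\|$ is a martingale. Its jump $J_{ij}$ on the edge $(i,j)$ satisfies
$$|J_{ij}|\le\frac{|h_i-h_j|}{2\|\theta\|}\le\frac12 .$$
Since $\int_0^th^*Lh\,ds\le\|\theta\|^2$, we have $\int_0^t\sum r_{ij}J_{ij}^2\,ds\le\frac14$. The inequality $e^J-1-J\le J^2$ now gives $\mathbb Ee^{\pm(M_t-M_0)}\le e^{1/4}$. If $\|\theta\|\le1/(32\ln N)$, it follows that
$$\mathbb P\big(|\theta^*y(t)-\theta^*p_ty(0)|>\tfrac1{16}\big)\le3N^{-2}. \tag{13}$$

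Let $H$ be the gossip matrix of the next $C\ln^5N$ rounds. It is independent of $y(t)$. By Lemma 4.3 with $d=1$, all its rows have norm at most $1/(32\ln N)$, except with probability $N^{-9}$. Condition on $H$ and apply (13) to each row. We find that $\operatorname{osc}(Hy(t))\le\frac38$ with probability at least $1-4/N$. This proves (12). ∎

## 5 Rings and lattices with random initial states

The lower bound of Theorem 4.1 uses a specially chosen initial condition. Lemma 4.2 also applies to random initial states, such as those simulated in [10].

**Theorem 5.1.** *Let $\mathcal G$ be the torus $\mathbb Z_n^d$, with $n\ge3$, $N=n^d$ and uniform edge selection. Let the $x_i(0)$ be independent and uniform on $[0,K]$, where $1\le K\le n^2$. Then*
$$c\,K^{4/(d+4)}(\ln N)^{-d(d+2)/8}\le\mathbb Ez\le C\,K^{4/(d+4)}\ln N .$$

*Proof.* The eigenvalues of $L$ are comparable to $|k|^2/n^2$, for integer vectors $k\in(-n/2,n/2]^d$. At most $CN\lambda^{d/2}$ of them lie in $(0,\lambda]$. If $\|f\|_1\le2$, every normalized Fourier coefficient of $f$ has squared modulus at most $4/N$. For $\mathbf 1^*f=0$ we obtain $\|f\|^2\le C\lambda^{d/2}+f^*Lf/\lambda$. Optimizing in $\lambda$ gives (11).

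Put $\ell=\ln N$ and $a=(d+2)/4$. For a time $t$ to be chosen, let
$$\beta=Kt^{-d/4},\qquad M=C\beta\ell^a,\qquad\Omega=\operatorname{osc}y(t).$$
The matrix $H_t$ is independent of $u(0)$. Lemma 4.3 and Hoeffding's inequality therefore give $\mathbb P(\Omega>M)\le2N^{-9}$. The upper bound follows from Lemma 2.1 with $t=K^{4/(d+4)}\ell$.

For the lower bound, take $t=AK^{4/(d+4)}\ell^{2a}$, where $A$ is a large constant. For large $n$ we have $t\le n^2$. The remaining cases are finite in number and have $\mathbb Ez>0$, so they only affect the constant.

Fix an agent $o$ and a time $s\in[t,2t]$. The variable $y_o(s)-\bar u$ is centered. Applying Jensen's inequality to the clocks, we get
$$\mathbb E(y_o(s)-\bar u)_+\ge\tfrac12\,\mathbb E\big|(p_se_o-\mathbf 1/N)^*u(0)\big|\ge cK\|p_se_o-\mathbf 1/N\|\ge c\beta .$$
The second inequality compares the second and fourth moments of a sum of independent variables. The third uses $\|p_se_o-\mathbf 1/N\|^2=N^{-1}\sum_{\lambda\ne0}e^{-s\lambda}\ge cs^{-d/2}$, which holds for $1\le s\le2n^2$.

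On the other hand, (2) gives
$$(y_o(s)-\bar u)_+\le z+\Omega\,\mathbf 1\{u_o(s)>\alpha\},\qquad\min_iu_i(t)\ge\bar u-\Omega .$$
Integrate over $[t,2t]$, and apply Lemma 4.2 conditionally on the history up to time $t$. This yields
$$c\beta t\le t\,\mathbb Ez+C\,\mathbb E[\Omega(z+\Omega+1)]\le(t+CM)\,\mathbb Ez+CM(M+1)+CK^2N^{-9}.$$
We have $KN^{-1/2}\le\beta\le K^{4/(d+4)}$. Hence $M\le Ct/A$, and the last two terms sum to at most $C\beta t/A$, with $C$ independent of $A$. For large $A$ it follows that $\mathbb Ez\ge c\beta$, which is the claim. ∎

## 6 Discussion

Table 1 collects the results, under the assumptions of Theorems 3.1, 4.1 and 5.1.

| Network | Initial states | Deviation |
|---|---|---|
| Complete, $3\le K\le N^{1/48}$ | uniform | $\min\{K/2,F(N,K)\}+O(1)$, with high probability |
| Complete, $3\le K\le N^{1/48}$ | arbitrary | at most $F(N,K)+O(1)$, with high probability |
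| Bounded degree | worst case | mean between $c\min\{K,t_{\rm mix}\}$ and $Ct_*\ln(2+K/t_*)$ |
| Torus $\mathbb Z_n^d$, $K\le n^2$ | uniform | mean $K^{4/(d+4)}$, up to powers of $\ln N$ |

*Table 1. Deviation of the totally quantized rule with the deterministic quantizer.*

### 6.1 Choice of the quantizer

Let $K_\varepsilon$ be the least positive integer such that $D(K)\le\varepsilon K$ for all $K\ge K_\varepsilon$. It is the number of quantization steps needed to keep the expected error below a fraction $\varepsilon$ of the range.

**Corollary 6.1.**

*(a) On the complete graph, for fixed $0<\varepsilon<\frac12$ and $N\to\infty$,*
$$K_\varepsilon=(1+o(1))\,\varepsilon^{-1}\log_2\ln N .$$

*(b) Under Assumption 1, for all $\varepsilon$ below a constant depending on $\Delta$,*
$$c\,\varepsilon^{-1}t_{\rm mix}\le K_\varepsilon\le C\,\varepsilon^{-1}\ln(1/\varepsilon)\,t_* .$$

*Proof.* For (a), Lemma 2.1 and (3) give $D(K)\le C\ln(KN)$ for all $K$. For large $N$ this is at most $\varepsilon K$ whenever $K\ge\ln^2N$. For smaller $K$, the exceptional events of Theorem 3.1 contribute $o(1)$ to the mean, and $F(N,K)=\log_2\ln N+O(\ln K)$. Parts (a) and (b) of that theorem now give the two bounds on $K_\varepsilon$. Part (b) of the corollary follows directly from Theorem 4.1. ∎

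For fixed small $\varepsilon$, messages on the complete graph thus need only $\log_2\log_2\ln N+O(1)$ bits, although no fixed length suffices for all $N$. On graphs of bounded degree $t_*\le Ct_{\rm mix}\ln N$, so they need $\log_2t_{\rm mix}+O(\log\log N)$ bits. The error term is $O(1)$ whenever $t_*$ is comparable to $t_{\rm mix}$. This gives $\log_2\ln N+O(1)$ bits on expanders of bounded degree, and $\frac2d\log_2N+O(1)$ bits on $d$-dimensional tori.

### 6.2 Limits of the analysis

The exponent $1/48$ comes from the tree approximation and was not optimized. Theorem 3.1 is therefore an asymptotic statement, and it gives no numerical prediction for small networks. For larger $K$ we prove only the upper bound $O(\ln K)$. In Theorem 4.1, we do not know whether the factor $\ln(2+K/t_*)$ is necessary. Finally, the lower bounds use that all ties are broken in the same direction. They do not cover the parity-based tie rule suggested in a footnote of [10].
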